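# Stationary Regret Rates for Non-Stationary Lipschitz Bandits with Coupled Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Loh et al. (2026) state a regret bound of $O(L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}})$ for stationary Lipschitz bandits on a $d$-dimensional embedding space, and ask for a non-stationary extension. This paper shows that stationarity can be replaced by coupling without changing the exponent of $T$. Mean rewards may be any increasing transformation, with bounded distortion, of an unknown Lipschitz score. The transformation and the set of valid arms may change arbitrarily in every round, provided they are fixed in advance. A new algorithm, *coupled-arm filtering*, has dynamic regret $\tilde O(L^{\frac d{d+2}}T^{\frac{d+1}{d+2}})$, whatever the amount of drift and the number of valid arms. On stationary problems the same algorithm attains this rate with no logarithmic factor, which is optimal up to an absolute constant. A lower bound shows that the exponent becomes strictly worse if the distortion is unbounded.

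## 1 Introduction

Contextual bandits are a standard model for recommendation and advertising, where an agent picks one item and sees only the response to that item. When contexts and items have features, each context-arm pair can be embedded as a point, and nearby points can be expected to have similar rewards.

In these applications the catalogue changes and reward rates drift. Much of the drift is shared between arms. On a food delivery platform, for example, rain raises the order rate of every restaurant. The rates rise by different amounts, but the ranking may hardly move. Averaging each restaurant's history is then misleading, because a mediocre restaurant that happened to be open during storms will look excellent. Discarding old data removes this bias, but also discards a ranking that is still correct.

Loh et al. (2026) call arms that move together *coupled*, and design the $C_3$ algorithm to exploit them. Their regret theorem (Theorem 3) covers only stationary rewards. This paper gives a guarantee under coupled drift.

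**Main Contributions.** Theorem 1 improves their bound in two ways with a single algorithm. It extends the rate $L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}$, up to logarithms, to coupled environments whose total variation can be linear in $T$. It also removes the factor $(\log T)^{1/(d+2)}$ in the stationary case. The extension is the main result. For unrestricted sets of valid arms, the best earlier method known to me gives $\tilde O(T^{\frac{2d+1}{2d+2}})$ in this model, so for $d=1$ the exponent falls from $3/4$ to the optimal $2/3$. Theorem 2 proves optimality and shows that a distortion bound is necessary.

## 2 Related Works

### 2.1 Contextual Bandits

The exponent $\frac{d+1}{d+2}$ is classical for stationary Lipschitz problems (Kleinberg, 2004). Slivkins (2014) attains it, with a logarithm, for arbitrary contexts and sleeping arms. On a fixed arm set, Bubeck et al. (2011) avoid the logarithm by using the MOSS index of Audibert and Bubeck (2009). The last stage of the algorithm below is a modest adaptation of that idea.

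### 2.2 Non-Stationary Bandits

Most dynamic regret bounds depend on the number of changes or on the total variation (Besbes et al., 2014; Wei and Luo, 2021). Hu et al. (2026) obtain such bounds for linear rewards with changing arm sets. These bounds become linear when the means move by a constant in every round.

Suk and Kpotufe (2023) and Nguyen et al. (2025) pay only for significant shifts, so they already tolerate drift that preserves the best arm. The former assume a fixed finite arm set and i.i.d. contexts. The latter assume a fixed interval of arms. In both settings the competing arms are always available for comparison. Here, two arms may meet for the first time after being observed under entirely different conditions.

### 2.3 Other Relevant Bandits

The closest models are semiparametric bandits, which add an arbitrary common baseline to a linear reward (Greenewald et al., 2017; Krishnamurthy et al., 2018). The latter paper obtains regret $\tilde O(D\sqrt T)$ with $D$ features. Diakonikolas et al. (2024) study rewards that are only consistent with a linear ranking, and measure their gain over random play.

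Exp4 (Auer et al., 2002) applies directly to the present model, with the rankings of $K$ grid cells as experts. With $L=1$ and $k$ valid arms per round, its regret is $\tilde O(TK^{-1/d}+\sqrt{\min\{k,K\}KT})$. This has the stationary exponent for constant $k$, but the exponent $\frac{2d+1}{2d+2}$ for unrestricted $k$. The semiparametric bound with one feature per cell has the same term $K\sqrt T$. The difficulty is to remove the dependence on $k$ when an arm has no stable mean on which to build a confidence interval.

## 3 Problem Formulation

### 3.1 Contextual Bandit

Context-arm pairs are points of a fixed embedding space $\mathcal S=[0,1]^d$. Lipschitz constants refer to the sup norm; for the Euclidean norm, replace $L$ by $L\sqrt d$.

Before play, the environment fixes finite nonempty sets $S_1,\dots,S_T\subset\mathcal S$ of valid arms, and means $\mu_t:S_t\to[0,1]$. In round $t$ the agent sees $S_t$, plays $s_t\in S_t$, and receives $r_t\sim\mathrm{Bernoulli}(\mu_t(s_t))$. The environment is *stationary* if every $\mu_t$ is a restriction of one $L$-Lipschitz function $\mu$.

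### 3.2 Coupled Arms

Let $\kappa\ge1$ and $\zeta\ge0$. An environment is **$(\kappa,\zeta)$-coupled** if there is an $L$-Lipschitz score $f:\mathcal S\to\mathbb R$ such that, for every $t$ and all $s,s'\in S_t$,

$$
\big|\mu_t(s)-\mu_t(s')-c\,(f(s)-f(s'))\big|\le\zeta\quad\text{for some }c=c(t,s,s')\in[1/\kappa,1].\tag{1}
$$

The main example, with $\zeta=0$, is $\mu_t=g_t\circ f$, where each $g_t$ has slopes in $[1/\kappa,1]$. The functions $g_t$ are unknown and need not be related to each other. This covers an arbitrary additive baseline, a multiplicative factor in $[1/\kappa,1]$, and a moving intercept in a logistic model with bounded logits. A stationary environment is $(\kappa,0)$-coupled for every $\kappa$.

### 3.3 Objective

Fix a maximizer $s_t^*$ of $\mu_t$ on $S_t$. The dynamic regret is

$$R_T=\sum_{t=1}^T\big(\mu_t(s_t^*)-\mu_t(s_t)\big).$$

The agent knows $T,d,L,\kappa$, but not $\zeta$. Write

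$$\epsilon=(L^d/T)^{\frac1{d+2}},\qquad \Lambda=\log_2(8T),\qquad Q=2^{25}\kappa^3\Lambda^4 .$$

The target rate is $\epsilon T=L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}$. The letter $C$ denotes absolute constants.

## 4 Methodology

Coupled-arm filtering (CAF) passes the valid arms through levels of increasing accuracy, in the manner of Auer (2002). Each level groups arms whose scores have been certified to be close. If there are few groups, a learned ranking discards the poor ones. If there are many, two of them must have nearly equal scores, and the level gathers evidence for merging them.

Let $\Delta_\ell=2^{-\ell}\min\{L,2\kappa\}$. Let $J\ge0$ be the least integer with $\Delta_J<2Q^{1+5/d}\epsilon$. Each level $\ell<J$ keeps its own data. Dropping the subscript $\ell$, its parameters are

$$h=\frac\Delta Q,\qquad H=\frac{\Delta}{32\kappa},\qquad \delta=36\kappa h,\qquad N=\Big\lceil\frac{4000\Lambda}{\delta^2}\Big\rceil,\qquad\gamma=\frac{\epsilon}{\Lambda\Delta}.$$

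They satisfy $h\le\delta\le H\le1/16$. The level divides $\mathcal S$ into $K=\lceil L/h\rceil^d$ equal cubes, called cells. Let $F_i$ be the unknown value of $f$ at the centre of cell $i$. Notions defined for cells also apply to the arms in them. Unspecified choices follow fixed deterministic rules.

### 4.1 Ranking Model

**Duels.** To duel the ordered pair $(s,s')$, draw a uniform sign $\sigma$. Play $s$ if $\sigma=1$ and $s'$ otherwise. The outcome $Y=\sigma(2r_t-1)\in\{-1,1\}$ has mean $y=\mu_t(s)-\mu_t(s')$. This is the action centering of Greenewald et al. (2017).

**Predictors.** Each level has one predictor for each margin $w\in\{h,H\}$. An ordered pair $(i,j)$ of distinct cells is *low* if $F_i-F_j\le w$, *high* if $F_i-F_j\ge7\kappa w$, and unlabelled otherwise. A hypothesis is a labelling induced in this way by some vector in $\mathbb R^K$. The hypotheses start with equal weights summing to one.

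For a given pair, let $W^+$ and $W^-$ be the total weights of the hypotheses calling it high and low. Both are positive. The predictor declares $i\succ j$ when $W^+>W^-$. Two cells are *tied* if neither $i\succ j$ nor $j\succ i$.

To train on a duel of this pair, multiply the weights in the two groups by

$$1\pm\eta^\pm(Y-4w),\qquad\text{where }\ \eta^\pm=\frac w8\cdot\frac{\min\{W^+,W^-\}}{W^\pm}.\tag{2}$$

All other hypotheses abstain, like the specialists of Freund et al. (1997).

### 4.2 Certifying Similar Arms

**Ranks.** Each level keeps a graph $G$ on its cells, initially without edges. Two cells are *far* if their distance in $G$ exceeds $2\Lambda$. The *rank* of cell $i$ is

$$\lfloor\log_{4/3}\Phi(i)\rfloor,\qquad\text{where }\ \Phi(i)=\sum_j2^{-\operatorname{dist}_G(i,j)}\in[1,K].$$

This potential is a smoothed form of ball growing (Awerbuch, 1985).

**Buffer.** The buffer is a multigraph whose *nodes* are pairs (cell, rank). A stored duel is an edge joining the current nodes of its two arms. Its sign and reward are not read again until the edge is passed to Algorithm 1. The *core* of the buffer is its largest subgraph of minimum degree at least $N$.

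For an edge $e$ at node $v$, let $Y_{e,v}=Y_e$ if $v$ holds the first arm of the duel, and $Y_{e,v}=-Y_e$ otherwise. Write $Z_v=\sum_{e\ni v}Y_{e,v}$, summed over the current edges.

The volume of a node set is the sum of its degrees. The spectral gap of a connected multigraph is the second smallest eigenvalue $\lambda_2$ of its normalized Laplacian. Cheeger's inequality gives an efficiently computable cut with at most $\sqrt{2\lambda_2}$ times as many edges as the volume of its smaller side (Chung, 1997). Put $\lambda=1/(128\Lambda^2)$.

> **Algorithm 1: Certification of a core**
>
> 1. For each node $v$, draw an independent centred Laplace variable $\tau_v$ of scale $12/\delta$.
> 2. Apply the following rules until neither applies.
>    - If a node has positive degree below $N/8$, delete its edges.
>    - If a nontrivial component has spectral gap below $\lambda$, delete the edges of a Cheeger cut.
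> 3. Test the non-isolated nodes in turn. Node $v$ fails if $|Z_v|+\nu-\tau_v>2\delta\deg v$, where $\nu$ is a fresh Laplace variable of the same scale. At the first failure, delete that node's edges and return to Step 2.
> 4. If no node fails, call the remaining edges *certified*. Join in $G$ every two cells that occur in the same component.

Step 2 is an expander decomposition (Kannan et al., 2004). Step 3 uses the noisy peeling of Dhulipala et al. (2023). The noise makes it valid to reuse the same outcomes in many tests, following Dwork et al. (2015) and the posterior argument of Jung et al. (2020).

### 4.3 Inference

The last stage uses a separate grid of $\lceil L/(2\epsilon)\rceil^d$ cells. If this stage has played a cell $n\ge1$ times, the cell's *index* is the average of those rewards plus $b_n=\epsilon^{-1/3}n^{-2/3}$. Unplayed cells have infinite index.

> **Algorithm 2: CAF in round $t$**
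>
> Set $B=S_t$. For $\ell=0,\dots,J-1$, perform Steps 1–5 with the data of level $\ell$.
>
> 1. Choose a maximal set of pairwise far *representatives* in $B$. Assign each $s\in B$ a representative $p(s)$ that is not far from it.
> 2. If at least $2Q$ representatives share a rank, the level is *crowded*. Let $P$ consist of $\lceil2Q\rceil$ of these, and use the predictor of margin $h$. Otherwise let $P$ consist of all representatives, and use the predictor of margin $H$.
> 3. If $|P|\ge2$, then with probability $\gamma$ perform an *audit*: duel a uniform ordered pair of distinct members of $P$, train the predictor in use, and end the round.
> 4. If the level is crowded, do the following and end the round.
>    - If $P$ has a tied pair, duel it and store the duel. If the buffer now has a nonempty core, remove the core's edges and pass them to Algorithm 1.
>    - If $P$ has no tied pair, play any arm of $B$.
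> 5. Replace $B$ by $\{s\in B:\text{no }p\in P\text{ has }p\succ p(s)\}$, unless this set is empty.
>
> If no level ends the round, play an arm of $B$ with the largest index.

**Theorem 1.** CAF satisfies both of the following bounds.

(a) In every stationary environment,
$$\mathbb E[R_T]\le C\,L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}.$$

(b) In every $(\kappa,\zeta)$-coupled environment,
$$\mathbb E[R_T]\le3Q^{1+5/d}\,L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}+2Q\,\zeta T.$$

The proof occupies Appendices A.1–A.4. Table 1 compares the guarantees.

| Method | Stationary | Coupled drift, $\zeta=0$ |
|---|---|---|
| $C_3$, as stated by Loh et al. | $O(T^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}})$ | no bound |
| Variation-based bounds | $\tilde O(T^{\frac{d+1}{d+2}})$ | $O(T)$ |
| Exp4 over rankings | $\tilde O(T^{\frac{2d+1}{2d+2}})$ | $\tilde O(T^{\frac{2d+1}{2d+2}})$ |
| CAF | $O(T^{\frac{d+1}{d+2}})$ | $\tilde O(T^{\frac{d+1}{d+2}})$ |

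*Table 1: Worst-case bounds for fixed $L$ and $\kappa$, with any number of valid arms.*

**Theorem 2.** Let $m$ be an integer with
$$1\le m\le\min\Big\{\kappa^{\frac2{d+3}},\ (TL^2)^{\frac d{d^2+4d+2}},\ T/L^d\Big\}.$$
For every algorithm there is a $(\kappa,0)$-coupled environment, stationary if $m=1$, in which
$$\mathbb E[R_T]\ge\tfrac1{68}\,m^{\frac1{d+2}}L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}.$$

The proof is in Appendix A.5. Taking $m=1$ shows that Theorem 1(a) is optimal up to a constant. Larger $m$ shows that a polynomial dependence on $\kappa$ is unavoidable. With $L=1$ and $\kappa=T$, the regret is $\Omega(T^{1-\frac{d+1}{d^2+4d+2}})$, which is $\Omega(T^{5/7})$ for $d=1$.

## 5 Discussions

**Drift in the Score.** If the score also moves, only its own variation enters the bound. The restart argument follows Besbes et al. (2014) and Hu et al. (2026).

**Corollary 3.** Suppose round $t$ satisfies (1) with $\zeta=0$ and an $L$-Lipschitz score $f_t$. Suppose also that $\sum_t\|f_{t+1}-f_t\|_\infty\le V$ for a known $V$. Then CAF with restarts has
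$$\mathbb E[R_T]\le CQ^{1+5/d}\Big(L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}+L^{\frac d{d+3}}V^{\frac1{d+3}}T^{\frac{d+2}{d+3}}\Big).$$

**Computation.** The predictors maintain exponentially many weights. They are the only inefficient component, and they can be replaced.

**Proposition 4.** A variant of CAF runs in time polynomial in $T$, $d$ and $\max_t|S_t|$. In every $(\kappa,\zeta)$-coupled environment it satisfies $\mathbb E[R_T]\le CQ^{1+a}\epsilon T+2Q\zeta T$, where $a=5$ for $d=1$ and $a=9/(d-1)$ for $d\ge2$. For $d\ge2$ it also satisfies Theorem 1(a).

Both statements are proved in Appendix A.6.

**Limitations of CAF.** The results concern a new algorithm and make no claim about $C_3$ itself. The constants and logarithmic powers are too large for practical use, and no experiments are reported. The upper and lower bounds have different powers of $\kappa$. The analysis requires that arm sets and means do not react to the agent.

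## 6 Conclusion and Future Works

Shared drift of bounded distortion leaves the minimax exponent of Lipschitz bandits unchanged, even when the valid arms change in every round. Natural next questions are whether the logarithms in Theorem 1(b) can be removed, and whether the same rate holds when arms respond to several hidden factors.

## A Appendix

Every policy has regret at most $\min\{1,L+\zeta\}$ per round. Theorem 1 is therefore immediate unless $\epsilon<\min\{1,L/2\}$ and $\zeta\le1$, which we assume in A.1–A.4. Then $1<(L/\epsilon)^d=T\epsilon^2<T$.

For $\ell<J$, the definition of $J$ gives $h_\ell\ge2^{J-\ell}Q^{5/d}\epsilon$. Hence

$$K_\ell\le(2L/h_\ell)^d\le2^{-(J-1-\ell)}Q^{-5}T\epsilon^2,\qquad J\le\Lambda.\tag{3}$$

In particular $K\le T$, there are at most $3\Lambda$ ranks, and $|P|\le6Q\Lambda$.

Call a level *accurate* if $h\ge\zeta$. On cell $i$ we have $|f-F_i|\le h/2$. By (1), a duel between cells $i,j$ at an accurate level therefore has mean $y$ satisfying

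$$|y-c(F_i-F_j)|\le2h\quad\text{for some }c\in[1/\kappa,1].\tag{4}$$

### A.1 Errors of the Ranking Model

A *mistake* is a low pair with $i\succ j$, or a high pair without $i\succ j$. The *error* of an ordered pair of arms is $|y-4w|$ if its cells form a mistake, and zero otherwise. By (4), low pairs have $y\le3w$ and high pairs have $y\ge5w$. So at an accurate level every mistake has error at least $w\ge h$.

Fix a level. Let $X_t$ be the total error of the ordered pairs in $P$ under the predictor chosen in Step 2. Set $X_t=0$ if round $t$ does not reach the level, and put $X=\sum_tX_t$.

**Lemma 1.** At an accurate level, $\mathbb E[X]\le Q^4K/\epsilon$.

*Proof.* A hypothesis is determined by the weak ordering of the $3K$ numbers $F_i$, $F_i+w$, $F_i+7\kappa w$. There are thus at most $(3K)^{3K}\le e^{3K\Lambda}$ hypotheses. Update (2) preserves the total weight, because $\eta^+W^+=\eta^-W^-$.

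Consider an audit of a low or high pair. Let $\eta\le w/8$ be the coefficient in (2) for the true hypothesis. We have $|Y-4w|\le2$ and $|y-4w|\ge w$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. The conditional expected increase of the true log-weight is therefore at least

$$\eta|y-4w|-4\eta^2\ge\eta|y-4w|/2\ge0.$$

On a mistake the true hypothesis lies in a group of minimum weight, so $\eta=w/8$. On unlabelled pairs its weight is unchanged. Its log-weight starts at no less than $-3K\Lambda$ and never exceeds zero. Each predictor's expected total audited error is thus at most $48K\Lambda/w$.

Every ordered pair in $P$ is audited with conditional probability at least $\gamma/(6Q\Lambda)^2$. Summing over both predictors,

$$\mathbb E[X]\le\frac{36Q^2\Lambda^2}{\gamma}\cdot\frac{96K\Lambda}{h}=\frac{3456\,Q^3\Lambda^4K}{\epsilon}\le\frac{Q^4K}\epsilon.\qquad\blacksquare$$

### A.2 Validity of Certification

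Let $y_e$ be the mean of the duel on edge $e$. Define $z_v$ like $Z_v$, with $y_e$ in place of $Y_e$.

**Lemma 2.** There is an event $\mathcal E$ of probability at least $1-4/T^2$ on which every test, at every level, has the following properties. A failing node has $|z_v|>\delta\deg v$, and a passing node has $|z_v|\le3\delta\deg v$.

*Proof.* The environment is fixed in advance. A stored outcome has no influence on the algorithm before the one call that receives it, so we may draw it at that call. Conditional on the input graph, including the rounds and arms of its edges, the $Y_e$ are then independent with means $y_e$.

Fix a complete record $\omega$ of the passes and failures in this call. It determines the graph and the tested node at every test. Its probability given the outcome vector $Y$ is $\prod_vp_v(Y)$, where

$$p_v(Y)=\int\varphi(\tau)\prod_{k\text{ passed by }v}\Pr(\nu\le\tau+a_k)\prod_{k\text{ failed by }v}\Pr(\nu>\tau+a_k)\,d\tau .$$

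Here $\varphi$ is the Laplace density, and $a_k$ is the value of $2\delta\deg v-|Z_v|$ at test $k$. The last product has at most one factor.

Let $Y'$ differ from $Y$ on one edge. Only the factors $p_v$ of its two endpoints change, and each $a_k$ moves by at most $2$. Substitute $\tau+2$ for $\tau$ in $p_v(Y')$ and compare with $p_v(Y)$. No passing factor decreases. The density is multiplied by at least $e^{-\delta/6}$, and the failing factor by at least $e^{-\delta/3}$. Thus $p_v(Y')\ge e^{-\delta/2}p_v(Y)$. By symmetry,

$$e^{-\delta}\le\Pr(\omega\mid Y')/\Pr(\omega\mid Y)\le e^\delta.$$

By Bayes' rule, conditioning on $\omega$ and on all other outcomes shifts the log-odds of $Y_e$ by at most $\delta$. A sign with log-odds $x$ has mean $\tanh(x/2)$, so its mean shifts by at most $\delta/2$. A deterministic outcome does not shift. By averaging, the same bound holds conditional on $\omega$ and any subset of the other outcomes.

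Every tested node has degree at least $N/8$. For each test, the Azuma–Hoeffding inequality gives

$$\Pr\big(|Z_v-z_v|>\tfrac34\delta\deg v\ \big|\ \omega\big)\le2e^{-\delta^2\deg v/32}\le2T^{-5}.$$

The core has $n\le2T/N$ nodes, so there are at most $n(n+1)\le T^2$ tests and at most $2T^2$ Laplace variables. Each of these variables exceeds $\delta N/64$ in absolute value with probability $e^{-\delta^2N/768}\le T^{-5}$.

Outside an event of probability $4T^{-3}$, every test therefore has $|\nu-\tau_v|\le\frac14\delta\deg v$, and its statistic is within $\delta\deg v$ of $|z_v|$. This gives both properties. There is at most one call per round, so a union bound finishes the proof. $\blacksquare$

The next lemma turns small sums at each node into a uniform bound on a component. It does not require knowledge of the slopes in (4). The exponential test function is standard in concentration arguments (Aida and Stroock, 1994).

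**Lemma 3.** On $\mathcal E$, at an accurate level, cells $i,j$ that are not far satisfy $|F_i-F_j|\le H/2$.

*Proof.* Consider a nontrivial component at the end of Algorithm 1. Its spectral gap is at least $\lambda$, and all its nodes passed their last test. Write $F_v$ for the value of the cell of node $v$. By Lemma 2 and (4), there are $c_e\in[1/\kappa,1]$ such that every node $v$ satisfies

$$\Big|\sum_{e=\{v,u\}}c_e(F_v-F_u)\Big|\le(3\delta+2h)\deg v\le4\delta\deg v.\tag{5}$$

Let $\pi$ be the distribution on nodes proportional to degree, and let $\beta=\lambda/(16\kappa\delta)$. Take $\psi_v\propto e^{\beta F_v/2}$, normalized so that $\mathbb E_\pi\psi^2=1$. For an edge $e=\{u,v\}$,

$$(\psi_u-\psi_v)^2=(\psi_u^2-\psi_v^2)\tanh\frac{\beta(F_u-F_v)}4\le\frac{\beta\kappa}4\,c_e(F_u-F_v)(\psi_u^2-\psi_v^2).$$

Sum over edges, collect the coefficient of each $\psi_v^2$, and apply (5). This gives

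$$\sum_{e=\{u,v\}}(\psi_u-\psi_v)^2\le\beta\kappa\delta\sum_v\psi_v^2\deg v.$$

The variational characterization of the spectral gap now yields $\operatorname{Var}_\pi\psi\le\beta\kappa\delta/\lambda=1/16$. Hence $\mathbb E_\pi\psi\ge\sqrt{15}/4$, and Chebyshev's inequality gives $\pi(\psi<1/2)<1/2$.

Every node has mass at least $1/(2T)$, so $\max\psi^2\le2T$. Consequently $\max F-F_v\le\beta^{-1}\ln(8T)$ on a set of mass greater than $1/2$. The same argument applies to $-F$, and the two sets intersect. On the component, therefore,

$$\max F-\min F\le\frac{2\ln(8T)}\beta\le2^{18}\kappa^2\Lambda^3h=\frac H{4\Lambda}.$$

This bounds the change of $F$ along every edge of $G$. Cells that are not far are joined by a path of at most $2\Lambda$ edges. $\blacksquare$

### A.3 Number of Stored Duels

**Lemma 4.** On $\mathcal E$, an accurate level stores at most $12N\Lambda^2K+4X/\delta$ duels.

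*Proof.* Let $M$ be the number of stored duels. Call an edge *retained* if Algorithm 1 never deletes it. A retained edge is either certified or still in the buffer at the end.

*Deleted edges.* Consider a call with $n$ edges, and hence at most $2n/N$ nodes.

The degree rule acts at most once per node, so it deletes at most $n/4$ edges.

A cut has at most $1/(8\Lambda)$ edges per unit of volume on its smaller side. Charge this amount to each edge endpoint on that side. Whenever an endpoint is charged, the volume of its component at least halves, so it is charged at most $\Lambda$ times. Cuts thus delete at most $2n\Lambda/(8\Lambda)=n/4$ edges.

A failing node has $\deg v<\delta^{-1}\sum_{e\ni v}|y_e|$ by Lemma 2. Each edge is deleted only once, so failures delete at most $\delta^{-1}\sum_e|y_e|$ edges.

An edge stored in round $t$ was tied for the predictor of margin $h$. If neither of its orientations is high, (4) gives $|y_e|\le9\kappa h=\delta/4$. If one is high, that orientation was a mistake, and $|y_e|\le4h+X_t$. In both cases $|y_e|\le\delta/4+X_t$. Summing over all calls, at most $3M/4+X/\delta$ edges are deleted.

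*Certification raises ranks.* Suppose an edge between nodes $(i,q)$ and $(j,q)$ is certified. At the time it was stored, put $\alpha_k=2^{-\operatorname{dist}_G(i,k)}$ and $\alpha'_k=2^{-\operatorname{dist}_G(j,k)}$. The two cells were far, so $\min\{\alpha_k,\alpha_k'\}\le2^{-\Lambda}=1/(8T)$ for every cell $k$. After certification they are adjacent, and distances never increase. At that point

$$\Phi(i)\ge\sum_k\max\{\alpha_k,\alpha'_k/2\}\ge\tfrac32(4/3)^q-\tfrac18\ge(4/3)^{q+1}.$$

The same holds for $j$, so both ranks exceed $q$.

*Retained edges.* For a node $v=(i,q)$, let $t_v$ be the first round at whose end the rank of $i$ exceeds $q$. Set $t_v=T+1$ if there is none. Let $\mathcal B_t$ be the buffer in round $t$, after any insertion and before any removal. Let $\mathcal B_{T+1}$ be the final buffer.

A retained edge $\{u,v\}$ is stored no later than round $\min\{t_u,t_v\}$. By the previous paragraph, it leaves the buffer no earlier than round $\max\{t_u,t_v\}$. So it belongs to $\mathcal B_t$ for every $t$ between $t_u$ and $t_v$, inclusive.

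After removing at most one edge, $\mathcal B_t$ has an empty core. Repeatedly removing a node of degree below $N$ shows that any nonempty node set $U$ spans at most $(N-1)|U|+1\le N|U|$ edges of $\mathcal B_t$.

Take an integer interval $I$ with median $t$, and let $U=\{v:t_v\in I\}$. At most $N|U|$ retained edges within $U$ have $\min\{t_u,t_v\}\le t\le\max\{t_u,t_v\}$. Every other one has both times strictly on the same side of $t$. Recurse on the two sides, starting from $I=\{1,\dots,T+1\}$.

The recursion has depth at most $\Lambda$, and the node sets at each depth are disjoint. There are at most $3\Lambda K$ nodes, so at most $3N\Lambda^2K$ edges are retained. Altogether $M\le3N\Lambda^2K+3M/4+X/\delta$, which proves the lemma. $\blacksquare$

### A.4 Proof of the Regret Bounds in Theorem 1

Call $B\subseteq S_t$ *$\ell$-sound* if it contains $s_t^*$ and $f$ varies by at most $\Delta_\ell$ on it. By (1), every arm of such a set has regret at most $\Delta_\ell+\zeta$. The set $S_t$ is $0$-sound, because $f$ varies on it by at most $\min\{L,\kappa(1+\zeta)\}$.

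**One level.** Work on $\mathcal E$. Suppose an accurate level $\ell$ receives an $\ell$-sound set, performs no audit, and has $X_t=0$. We show that it either stores a duel or passes on an $(\ell+1)$-sound set.

If the level is crowded, the values of $F$ on $P$ are at least $2Q$ numbers in an interval of length $(Q+1)h$. Two of them differ by at most $h$, so both orientations of that pair are low. Since there is no mistake, the pair is tied, and a duel is stored.

Suppose the level is not crowded. If some $p\in P$ had $p\succ p(s_t^*)$, that pair would not be low, so $F_p-F_{p(s_t^*)}>H$. Lemma 3 would give $F_p-F_{s_t^*}>H/2\ge2\kappa h$. By (4), $p$ would have a larger mean than $s_t^*$, which is impossible. Thus $s_t^*$ survives Step 5.

For any survivors $s,s'$, their representatives either coincide or form a pair that is not high. By Lemma 3,

$$f(s)-f(s')\le7\kappa H+H+h\le\Delta/2.$$

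So the output is $(\ell+1)$-sound.

**Cost of the levels.** The accurate levels are $0,\dots,J'-1$ for some $J'\le J$. Charge a round to the first accurate level, if any, that ends it or passes on an unsound set. That level received a sound set, and the arm played belongs to it. A round charged to level $\ell$ therefore has regret at most $2\Delta_\ell$.

On $\mathcal E$, a round charged to a level is an audit, has $X_t\ge h$, or stores a duel. Use Lemma 4 and $N\le4\Lambda/h^2$. The number of charged rounds other than audits is at most

$$\frac Xh+12N\Lambda^2K+\frac{4X}\delta\le\frac{2X}h+\frac{48\Lambda^3K}{h^2}.$$

The expected number of audits is at most $\gamma T$. By Lemma 1 and $h\ge\epsilon$, the expected regret charged to the level on $\mathcal E$ is at most

$$\frac{2\epsilon T}\Lambda+4Q\,\mathbb E[X]+\frac{96Q\Lambda^3K}h\le\frac{2\epsilon T}\Lambda+\frac{5Q^5K}\epsilon.\tag{6}$$

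By (3), these bounds sum to at most $12\epsilon T$. The complement of $\mathcal E$ contributes at most $4/T\le4\epsilon T$.

**Part (b).** An uncharged round plays an arm of a $J'$-sound set. If $J'=J$, then $\Delta_{J'}<2Q^{1+5/d}\epsilon$. Otherwise level $J'$ is not accurate, and $\Delta_{J'}<Q\zeta$. Hence

$$\mathbb E[R_T]\le16\epsilon T+2Q^{1+5/d}\epsilon T+(Q+1)\zeta T,$$

which implies (b).

**Part (a).** Take $f=\mu$ and $\zeta=0$. Every uncharged round now reaches the last stage with $s_t^*\in B$. That stage has $K_*\le T\epsilon^2$ cells, and $\mu$ varies by at most $2\epsilon$ on each.

Let $\xi_{i,n}$ be the sum of $r_t-\mu(s_t)$ over the stage's first $n$ plays of cell $i$, padded with zero increments if there are fewer. This is a martingale in $n$ whose increments have conditional range at most one. Put

$$D_i=\sup_{n\ge1}\,(-\xi_{i,n}/n-b_n)_+.$$

The product $nb_n$ increases with $n$. For $q=1,2,4,\dots$ and $x\ge0$, the maximal Hoeffding inequality therefore gives

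$$\Pr\big(\exists n\in[q,2q):-\xi_{i,n}/n-b_n>x\big)\le e^{-q(b_q+x)^2}\le e^{-qb_q^2}e^{-qx^2}.$$

Integrating over $x$ and summing over $q$,

$$\mathbb E[D_i]\le\epsilon\sum_{q}(q\epsilon^2)^{-1/2}\exp\big(-(q\epsilon^2)^{-1/3}\big)\le C\epsilon.$$

The last step uses $z^{-1/2}e^{-z^{-1/3}}\le C\min\{z^{1/2},z^{-1/2}\}$.

Suppose an uncharged round selects cell $i$ after $n\ge1$ earlier plays of it. Let $i_t^*$ be the cell of $s_t^*$. The index of $i_t^*$ is at least $\mu(s_t^*)-2\epsilon-D_{i_t^*}$. The index of $i$ is at most $\mu(s_t)+2\epsilon+\xi_{i,n}/n+b_n$. Hence

$$\mu(s_t^*)-\mu(s_t)\le5\epsilon+D_{i_t^*}+b_n+(\xi_{i,n}/n-\epsilon)_+.$$

The cell $i_t^*$ is deterministic, so the first two terms contribute at most $C\epsilon T$ in expectation. By concavity, the bonuses sum to at most $3\epsilon^{-1/3}K_*^{2/3}T^{1/3}\le3\epsilon T$. The last terms have expected sum at most

$$K_*\sum_{n\ge1}\int_\epsilon^\infty e^{-2nx^2}dx\le K_*\int_\epsilon^\infty\frac{dx}{2x^2}\le\frac{\epsilon T}2.$$

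First plays of cells cost at most $K_*\le\epsilon T$. Adding the $16\epsilon T$ from above proves (a). $\blacksquare$

### A.5 Proof of Theorem 2

Let $n=\lceil16(TL^2/m)^{1/(d+2)}\rceil$, $K=n^d$ and $a=L/n$. The assumptions on $m$ give

$$K\ge16^dm^{d+1}\ge8m(2m)^d,\qquad \tfrac1{17}m^{\frac1{d+2}}\epsilon\le a\le\tfrac1{16},\qquad m\le\kappa.$$

They also give $m^{d^2+4d+2}\le T^d(T/m)^2$, so $m\le T$.

**Construction.** Draw $x_1,\dots,x_m$ independently and uniformly from the grid $\{0,1/n,\dots,(n-1)/n\}^d$. Put $u_j=(m-j)a$, and define

$$f(s)=\max_j\big(u_j+a-L\|s-x_j\|_\infty\big)_+,\qquad g_j(z)=\frac12+\frac{\min\{z,u_j\}}\kappa+(z-u_j)_+.$$

There are $m$ phases of $\tau=\lfloor T/m\rfloor$ rounds. Leftover rounds offer a single arm. In phase $j$, the valid arms are the grid points at distance at least $m/n$ from all of $x_1,\dots,x_{j-1}$, and their means are $g_j\circ f$. At least $7K/8$ points are valid. The environment is $(\kappa,0)$-coupled, and it is stationary when $m=1$.

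On the valid arms of phase $j$, the earlier cones in $f$ vanish and the later cones are at most $u_j$. Cone $j$ exceeds $u_j$ only at $x_j$. So all means lie in $[1/2,3/4]$. If $x_j$ is valid, it beats every other arm by at least $a$.

**Information.** Fix $j$ and condition on all $x_i$ with $i\ne j$. Let $\mathbb P_x$ be the law of the first $j$ phases when $x_j=x$. Let $\mathbb P_0$ be that law with cone $j$ replaced by zero. The valid sets in these phases do not depend on $x_j$.

Removing cone $j$ changes the means at no more than $(2m)^d$ grid points, all within distance less than $m/n$ of $x$. At $x$ during phase $j$, the change is at most $2a$. Every other change occurs where the link has slope $1/\kappa$, and is at most $ma/\kappa$.

For Bernoulli means $p,p'\in[1/2,3/4]$, the KL divergence is at most $6(p-p')^2$. The chain rule and $m^{d+3}\le\kappa^2$ give

$$\frac1K\sum_x\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le\frac6K\Big(4\tau a^2+T(2m)^d\frac{m^2a^2}{\kappa^2}\Big)\le\frac{6(4+2^d)TL^2}{m\,n^{d+2}}\le\frac18.$$

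**Regret.** Let $M_x$ count the plays of $x$ in phase $j$. By the inequalities of Pinsker and Jensen,

$$\frac1K\sum_x\mathbb E_x[M_x]\le\tau\Big(\frac1K+\frac14\Big)\le\frac{3\tau}8.$$

The average regret in phase $j$ is thus at least $a\tau(7/8-3/8)=a\tau/2$. Summing over phases gives $m\tau a/2\ge Ta/4\ge m^{1/(d+2)}\epsilon T/68$. Some fixed choice of $x_1,\dots,x_m$ attains this average. $\blacksquare$

### A.6 Proofs of the Extensions

*Proof of Corollary 3.* The case $V=0$ is Theorem 1(b). Otherwise let $W_0=(L^d(T/V)^{d+2})^{1/(d+3)}$, and restart every $W=\min\{T,\lceil W_0\rceil\}$ rounds. Pad the last block with single-arm rounds.

A block with internal score variation $v$ is $(\kappa,2v)$-coupled to its first score. Summing Theorem 1(b) over at most $2T/W$ blocks gives

$$\mathbb E[R_T]\le6Q^{1+5/d}\,T(L^d/W)^{\frac1{d+2}}+4QWV\,\mathbf 1\{W\ge2\}.$$

If $W\ge2$, then $W\le2W_0$. Also $T(L^d/W)^{1/(d+2)}\le\max\{\epsilon T,W_0V\}$. Substituting $W_0$ proves the claim. $\blacksquare$

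*Proof of Proposition 4.* We use the online gambling result of Hazan et al. (2012, Theorem 1 and Section 2.3). It provides a deterministic polynomial-time algorithm that maintains predictions in $[0,1]$ for the ordered pairs of $n$ items. On any sequence of $M$ pairs with convex $2$-Lipschitz losses, its regret against every ordering matrix $\mathbf 1\{\pi(i)\le\pi(j)\}$ is at most $C\sqrt{nM\log^3n}$. By doubling, $M$ need not be known.

Replace each predictor by two copies of this algorithm on $2K$ items, namely a left and a right item for each cell. Let $u^+,u^-$ be their predictions for left item $i$ and right item $j$. Declare $i\succ j$ when $u^+>u^-$.

At an audit, choose $\eta^\pm\in[0,1]$ with $\eta^+u^+=\eta^-u^-$, taking $\eta^-=1$ if $i\succ j$ and $\eta^+=1$ otherwise. Give the two copies the linear gains $u\mapsto\pm\eta^\pm(Y-4w)u$. Their realized gains sum to zero.

The indicators of "high" and "low" each compare $F_i$ with a translate of $F_j$. Each is therefore the left-right block of an ordering matrix. Use them as the comparators of the two copies. At an accurate level, their combined conditional expected gain is

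$$\eta^+(y-4w)\mathbf 1\{\text{high}\}+\eta^-(4w-y)\mathbf 1\{\text{low}\},$$

which is at least the error of the audited pair. By Jensen's inequality, the expected total audited error is at most $C\sqrt{K\Lambda^3\gamma T}$.

The last step of Lemma 1, together with $K\le(2\epsilon/h)^dT\epsilon^2$ and $\Lambda^4\le Q$, now gives

$$Q\,\mathbb E[X]\le CQ^3\Lambda^2\sqrt{K\Lambda^3T/\gamma}\le CQ^{9/2}(2\epsilon/h)^{\frac{d-1}2}\epsilon T.$$

Define $J$ with the exponent $a$ of the proposition in place of $5/d$. Since $a\ge5/d$, bound (3) still holds. Over all accurate levels, the last display sums to at most $C\epsilon T$ when $d\ge2$. It sums to at most $CQ^{9/2}\Lambda\epsilon T\le CQ^5\epsilon T$ when $d=1$.

Lemma 1 was the only result that used the form of the predictors. Inserting these estimates into the left side of (6) and repeating Appendix A.4 proves the regret bounds. All remaining operations are polynomial-time computations on graphs with at most $3\Lambda T$ nodes. $\blacksquare$
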